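# Stochastic Shortest Path without Mid-Episode Updates: Minimax Regret with Proper Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for online stochastic shortest path (SSP) revise their policy while an episode is running, because the policy they started with may never reach the goal. We ask what can be learned when the agent must commit to one stationary policy for each whole episode. We design an algorithm, Relay-SSP, that starts from any proper fallback policy, such as the uniform one. With high probability, it deploys only proper stationary policies and has regret $\widetilde O(B_\star\sqrt{SAK}+B_0\Gamma S^2A)$. Here $K$, $S$ and $A$ count episodes, states and actions, $\Gamma\le S+1$ bounds the number of successors of a state-action pair, and $B_\star$ and $B_0$ bound the expected costs of the optimal and fallback policies. The leading term is minimax, none of $B_\star,B_0,\Gamma$ needs to be known, and the horizon enters only through logarithms. We also prove that commitment forces an additive term $\widetilde\Omega(B_0S^2)$. Since our upper bound controls the values of the deployed policies, it gives a regret-to-PAC conversion for SSP. The main tool is a lemma showing that erasing a policy's memory raises its worst-case cost-to-go by a factor of at most $S$.

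## 1 Introduction

In an SSP problem, an agent pays a cost at every step until it reaches a goal state. In the online version, the costs and transitions are unknown, and the agent is compared over $K$ episodes with the best policy that reaches the goal. Tarbouriech et al. (2021b) single out three properties of a learner. It is *minimax* if its regret is $\widetilde O(B_\star\sqrt{SAK})$ up to lower-order terms. It is *parameter-free* if it needs neither $B_\star$ nor the optimal hitting time $T_\star$. It is *horizon-free* if $T_\star$ appears only in logarithms.

Their algorithm EB-SSP plans in an empirical model that is skewed so that every policy reaches the goal. In the true model, its policies may loop forever. For this reason it replans in mid-episode, a difference from its finite-horizon predecessor that the authors point out. This suggests a fourth property.

- **Desired property 4: Committed.** In the usual episodic protocol, one chooses a policy, runs it to the end, and only then learns from the data. An SSP has a stationary optimal policy, so it is natural to ask that the deployed policies be stationary too.

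  *An algorithm for online SSP is committed if it runs each episode with a single stationary, possibly randomized, policy.*

It is not clear that a committed learner can explore at all. One step into the unknown may return the agent to where it started, and a memoryless policy will then repeat itself. Yet commitment has a concrete benefit: the learner produces policies that work on their own. A regret bound with mid-episode updates gives no such guarantee. If a costly self-loop sits in a state reached with probability far below $1/K$, a learner can have small regret while all its policies have infinite value.

**Related Work.** Table 1 summarizes the comparison. Online SSP was introduced by Tarbouriech et al. (2020), and Rosenberg et al. (2020) proved the lower bound $\Omega(B_\star\sqrt{SAK})$. Cohen et al. (2021) and Tarbouriech et al. (2021b) matched it. Dann et al. (2023) reduced the parameter-free additive term to $B_\star S^2A$, and Xu et al. (2026) obtain the same order by posterior sampling. None of these algorithms is committed. Chen et al. (2022) come closest, with policies that change $O(\log K)$ times per episode. We know of no earlier sublinear regret bound for a committed learner in general SSPs with unknown transitions.

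Tarbouriech et al. (2021a) explain why the usual regret-to-PAC conversion fails in SSP. Chen et al. (2023) show that identifying a good policy from episodes can take exponentially many samples. They give an efficient algorithm assuming that every state has an action that jumps to the goal at a fixed cost $J$.

| Algorithm | Regret, up to logarithms | Minimax | Committed |
|---|---|---|---|
| Tarbouriech et al. (2021b), parameter-free | $B_\star\sqrt{SAK}+B_\star^3S^3A$ | Yes | No |
| Dann et al. (2023); Xu et al. (2026) | $B_\star\sqrt{SAK}+B_\star S^2A$ | Yes | No |
| **This work** | $B_\star\sqrt{SAK}+B_0\Gamma S^2A$ | **Yes** | **Yes** |
| Lower bound, all learners (Rosenberg et al., 2020) | $B_\star\sqrt{SAK}$ | – | – |
| **Lower bound, committed learners (this work)** | $B_0\min\{K,S^2\}$ | – | – |

*Table 1: Regret under positive costs. See Sect. 4 for full statements.*

**Contributions.**

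- We give a committed algorithm that is minimax, parameter-free and horizon-free under positive costs. It extends to general costs by cost perturbation. The quality of the fallback affects only the additive term.
- We show that this term must be linear in $B_0$ and quadratic in $S$. Our bound on it is therefore tight up to logarithms when $\Gamma$ and $A$ are bounded.
- We convert the regret bound into a PAC guarantee for a proper stationary policy, without an action that jumps to the goal. The lower-order term is linear in $B_0$, where that of Chen et al. (2023) is quartic in $J$.

**Additional Related Work.** *Fallback policies:* Switching to a fast policy in mid-episode is used in adversarial SSP (Rosenberg and Mansour, 2021). Following a baseline where data are scarce is used in safe policy improvement (Laroche et al., 2019).

*Stationary policies:* It is classical that normalizing an occupancy measure gives a stationary policy with the same occupancy measure (Altman, 1999). Our Lemma 11 adds control from other starting states. Li et al. (2021) and Zhang et al. (2022) use different comparisons between stationary and non-stationary policies in finite-horizon problems.

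*Statistical tools:* Our optimism argument follows the empirical-likelihood analysis of bandits (Honda and Takemura, 2010; Cappé et al., 2013) and uses the mixture bound of Cover (1991). Wang et al. (2024) use Hellinger distance to obtain horizon-free bounds.

## 2 Preliminaries

An SSP has states $\mathcal S$, actions $\mathcal A$, an initial state $s_0$ and an absorbing, cost-free goal $g\notin\mathcal S$. Playing $a$ in $s$ gives a random cost in $[0,1]$ with mean $c(s,a)$, and a next state in $\mathcal S'=\mathcal S\cup\{g\}$. A stationary policy is *proper* if it reaches $g$ almost surely from every state. We write $V^\pi(s)$ for its expected total cost, and set $V^\pi(s)=\infty$ if it may fail to reach $g$ from $s$.

**Assumption 1.** The learner is given a proper stationary policy $\pi_0$, called the fallback.

If any proper policy exists, the uniform policy is proper. Assumption 1 therefore does not restrict the usual class of problems.

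Let $\pi^\star$ be an optimal proper policy. Its value $V^\star$ satisfies the Bellman optimality equation (see Tarbouriech et al., 2021b, Sect. 2). Set
$$B_\star=\max\{1,\|V^\star\|_\infty\},\qquad B_0=\max\{1,\|V^{\pi_0}\|_\infty\}\ge B_\star .$$
Let $T_\star$ and $T_0$ be the largest expected hitting times of $g$ under $\pi^\star$ and $\pi_0$.

We treat "draw an action from $\pi_0$" as an extra action $a_0$ with its own samples, and write $\mathcal A^+=\mathcal A\cup\{a_0\}$. A stationary policy over $\mathcal A^+$ is also a stationary policy over $\mathcal A$. Let $\Gamma$ be the largest number of possible next states of a pair in $\mathcal S\times\mathcal A^+$.

The learner replaces each observed cost by a Bernoulli variable $b$ with that mean. A step then has an outcome $(b,s')\in\Omega=\{0,1\}\times\mathcal S'$, whose law we call $P_{s,a}$. Note that $|\Omega|\le4S$. Functions of $s'$ are viewed as functions on $\Omega$. For distributions $p,q$ and a function $Z$, we write $pZ$ for the mean, $\mathbb V(p,Z)$ for the variance, and $H^2(p,q)=\sum_\omega(\sqrt{p(\omega)}-\sqrt{q(\omega)})^2$.

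For $r:\mathcal S\times\mathcal A^+\to[0,\infty)$, let $U^\pi_r(s)$ be the expected sum of $r$ under $\pi$ from $s$. Define the gap
$$\Delta(s,a)=c(s,a)+P_{s,a}V^\star-V^\star(s)\ge0 .$$
By telescoping, $V^\pi-V^\star=U^\pi_\Delta$ for every proper $\pi$.

**Learning formulation.** Before episode $k$, the learner selects a stationary policy $\pi_k$. The policy runs from $s_0$ until it reaches $g$, at total cost $C_k$, and the learner then sees the trajectory. The regret and pseudo-regret are
$$R_K=\sum_{k=1}^K\big(C_k-V^\star(s_0)\big),\qquad \overline R_K=\sum_{k=1}^K\big(V^{\pi_k}(s_0)-V^\star(s_0)\big).$$
Both are infinite if an episode does not end.

## 3 Main Algorithm

A first attempt is to mix an optimistic policy with the fallback at a fixed rate. Consider a corridor with an unexplored far end, in which the fallback walks back to the entrance. Unless the rate is close to $1/2$, the agent either reaches the far end with exponentially small probability or needs exponentially long to return. The right rate depends on the global flow of the process.

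We find it in two stages. We first design a policy with one bit of memory, the *relay*, which follows the optimistic policy and at a random time hands over to the fallback for good. We then erase that bit. The relay is never run in the environment.

> **Algorithm 1: Relay-SSP.** Input: $\mathcal S,\mathcal A,s_0,\pi_0$ and $\delta\in(0,1)$. Before each episode $k$:
>
> **1. Estimate.** Let $t$ be the number of steps so far and $\iota=\ln(192S^2A(t+1)^3/\delta)$. For each pair, let $n(s,a)$ be its number of samples and $\widehat P_{s,a}$ their empirical law. For an unvisited pair, set $n=1$ and let $\widehat P_{s,a}$ be the point mass at $(0,g)$. Let $\widehat\Gamma$ be the largest support size among the $\widehat P_{s,a}$.
>
> **2. Plan.** Let $\mathcal B_{s,a}=\{p:H^2(p,\widehat P_{s,a})\le\iota/n(s,a)\}$ and
> $$\mathcal TV(s)=\min_{a\in\mathcal A}\ \min_{p\in\mathcal B_{s,a}}p(b+V),\qquad \mathcal TV(g)=0 .$$
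> Starting from $V=0$, repeat $V\leftarrow\mathcal TV$ until $\|\mathcal TV-V\|_\infty\le1/(t+2)$. Let $\mu(s)$ be a minimizing action in $\mathcal TV(s)$.
>
> **3. Skew.** Add an absorbing state $\dagger$. With $\kappa=10\widehat\Gamma\iota$, set
> $$\varepsilon(s,a)=\frac{\kappa}{n(s,a)+\kappa},\qquad \widetilde P_{s,a}=(1-\varepsilon(s,a))\widehat P_{s,a}+\varepsilon(s,a)\,\mathbf 1_\dagger .$$
> Let $h(x)$ be the probability under $\widetilde P$ that always playing $a_0$ from $x$ leads to $\dagger$. With $\theta=1/(32S)$, set
> $$\mathcal K=\{s\in\mathcal S:h(s)\le\theta\},\qquad \nu(s)=\sum_{x\in(\mathcal S\setminus\mathcal K)\cup\{\dagger\}}\widetilde P_{s,\mu(s)}(x)\,h(x).$$
>
> **4. Build the relay.** The relay starts in its *first leg*. At $s\in\mathcal K$, it plays $\mu(s)$ and stays in the first leg with probability $\theta/(\theta+\nu(s))$. In every other case it hands over, and plays $a_0$ from then on. Under $\widetilde P$ and from $s_0$, compute its expected visit counts $w(s,a)$ and its probability $\sigma_k$ of ending in $\dagger$. Record the *certificate* $z_k=\sigma_k/\widehat\Gamma$.
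>
> **5. Forget.** Let $\mathcal M=\{s:w(s,\mu(s))>0\}$. Deploy the policy with $\pi_k(a|s)\propto w(s,a)$ on $\mathcal M$ and $\pi_k(a_0|s)=1$ elsewhere.

Step 3 is the skew of EB-SSP, which corresponds to $\kappa=1$ and $\dagger=g$. Here it has a different meaning: reaching $\dagger$ stands for an event that the data did not predict, after which the agent may be anywhere. The relay hands over often enough that such events are rare. The certificate $z_k$ will bound both the suboptimality of $\pi_k$ from above and the information it collects from below.

**Remark 1 (Computational complexity).** Steps 3–5 solve linear systems of size $O(S)$. On the high-probability event of App. A.1, the iterates in Step 2 increase and stay below $V^\star$. Step 2 thus takes $O(SB_\star(t+1))$ iterations, each consisting of $SA$ convex programs of dimension $O(S)$.

## 4 Main Results

**Theorem 2.** Fix $K\ge1$. Under Assumption 1, the following holds with probability at least $1-\delta$. Every policy $\pi_k$ of Relay-SSP is proper and satisfies $\|V^{\pi_k}\|_\infty\le275\,SB_0$. Moreover,
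$$\max\{\overline R_K,R_K\}=O\Big(B_\star\sqrt{SAK}\,\log\frac{2SAT}{\delta}+B_0\Gamma S^2A\log^2\frac{2SAT}{\delta}\Big),$$
where $T$ is the number of steps in the first $K$ episodes.

***Proof idea.*** In the skewed model, $\pi_k$ and the relay have the same visit counts from $s_0$. This alone says little about the true model, where an unpredicted transition can move the agent to a state from which $\pi_k$ behaves very differently. Lemma 11 shows that forgetting loses at most a factor $S$ from *every* state of $\mathcal M$. Applied to the probability of reaching $\dagger$, it shows that one unpredicted event rarely leads to another, which gives properness. Applied to the gaps, it bounds the price of each such event by $O(SB_0)$. Together these yield
$$V^{\pi_k}(s_0)-V^\star(s_0)=O\big(B_\star\sqrt{z_k}+B_0\Gamma S\,z_k\big).\tag{1}$$
A counting argument then gives $\sum_kz_k=\widetilde O(SA)$. The full proof is in App. A.

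### 4.1 Regret Bounds

We remove the dependence on $T$ in the same way as Tarbouriech et al. (2021b).

□ ***Positive Costs.*** If every cost is at least $c_{\min}>0$, then $c_{\min}T\le KB_\star+R_K$. Substituting Theorem 2 and solving for $T$ gives the following.

**Corollary 3.** Suppose all costs are at least an unknown $c_{\min}>0$, and let $L=\log(2KB_0SA/(c_{\min}\delta))$. With probability at least $1-\delta$,
$$\max\{\overline R_K,R_K\}=O\big(B_\star\sqrt{SAK}\,L+B_0\Gamma S^2A\,L^2\big).$$

In the logarithm of the first term, $B_0$ can be replaced by $B_\star$, because the second term dominates when $B_0\ge B_\star^2K$.

□ ***General Costs.*** We feed the algorithm the costs $\max\{c_t,\eta\}$. This raises $V^\star$ by at most $\eta T_\star$ and $V^{\pi_0}$ by at most $\eta T_0$, and it lowers no cost. Corollary 3 then applies with $c_{\min}=\eta$.

**Corollary 4.** For any $\eta\in(0,1]$, with probability at least $1-\delta$,
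$$\max\{\overline R_K,R_K\}=\widetilde O\big((B_\star+\eta T_\star)\sqrt{SAK}+(B_0+\eta T_0)\Gamma S^2A\big)+\eta T_\star K ,$$
where $1/\eta$ appears only in logarithms.

Given any $\overline T\ge\max\{T_\star,T_0\}$, the choice $\eta=1/(\overline TK)$ gives the rate of Corollary 3, with only a logarithmic dependence on $\overline T$. Without such knowledge, $\eta=K^{-2}$ makes all terms that are polynomial in $T_\star$ or $T_0$ vanish as $K$ grows.

□ ***No Prior Knowledge.*** Take $\pi_0$ uniform and let $N=\lceil2T_\star\rceil$. In any $N$ steps, $\pi_0$ imitates $\pi^\star$ and reaches the goal with probability at least $A^{-N}/2$. Hence $B_0\le T_0\le2NA^N$. The leading term is still minimax, and the additive term is exponential in $T_\star$. Sect. 4.3 shows that this cannot be avoided.

### 4.2 From Regret to PAC Guarantees

Let $\widehat\pi$ be the deployed policy with the smallest certificate. This certificate is $\widetilde O(SA/K)$ by Lemma 15. Combining (1) with $c_{\min}T\le KB_\star+R_K$ gives the next result.

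**Corollary 5.** Suppose all costs are at least $c_{\min}$, and let $\alpha\in(0,1]$. There is a budget $K=\widetilde O(B_\star^2SA/\alpha^2+B_0\Gamma S^2A/\alpha)$ for which the following holds with probability at least $1-\delta$. The stationary policy $\widehat\pi$ is proper, $V^{\widehat\pi}(s_0)\le V^\star(s_0)+\alpha$, and the number of samples used is
$$\widetilde O\Big(\frac{B_\star^3SA}{c_{\min}\alpha^2}+\frac{B_\star B_0\Gamma S^2A}{c_{\min}\alpha}\Big).$$

With a jump to the goal of cost $J$, which plays the role of $B_0$, Chen et al. (2023) obtain the same first term and show that it is optimal. Their second term is $B_\star J^4S^2A^2/(c_{\min}^3\alpha)$. Their algorithm decides by itself when to stop, whereas choosing our budget for a prescribed $\alpha$ requires upper bounds on the parameters.

### 4.3 The Price of Commitment

**Theorem 6.** Let $S=2\ell$, $A\ge2$ and $B\ge16$, and suppose that $m=\lceil\log_A(BS^6)\rceil\le\ell$. For every committed learner and every $K$, there is an instance with $B_\star=1$, $T_\star\le S$, $c_{\min}=1/S$, $\Gamma=2$ and $B_0\le3B$ on which, with probability at least $1/2$,
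$$\overline R_K\ge\frac B{16}\min\Big\{K,\ \ell\Big\lfloor\frac\ell m\Big\rfloor\Big\}.$$

The proof is in App. B. The theorem separates the two protocols at both ends of the range of $B$.

- For $B=A^\ell/S^6$, every committed learner has exponential regret, while EB-SSP has polynomial regret on the same instances.
- For $B=16$, $A=2$ and $K=S^2$, the regret is $\Omega(S^2/\log S)$, although the fallback is within a constant factor of $B_\star$. The rate $\widetilde O(B_\star\sqrt{SAK}+B_\star SA)$, conjectured by Tarbouriech et al. (2021b) for unrestricted learners, is thus unattainable under commitment.

**Remark 2 (Randomization is necessary).** Take a single state in which the fallback pays $1$ and reaches the goal. A second action pays $1/2$; it reaches the goal in one instance and loops in another. The instances look identical until that action is tried. With probability at least $1/2$, a learner that deploys deterministic policies therefore has regret $K/2$ in the first or infinite regret in the second.

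## 5 Conclusion

Mid-episode updates are not needed for the minimax rate in SSP. Commitment changes the additive term, which must scale with the cost of the fallback and with $S^2$. In return, the learner produces proper stationary policies whose values are controlled. We leave open the factor $\Gamma A$ between our upper and lower bounds on the additive term.

## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 2013.
- L. Chen, H. Luo, A. Rosenberg. Policy optimization for stochastic shortest path. *COLT*, 2022.
- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023.
- A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
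- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- C. Dann, C.-Y. Wei, J. Zimmert. A unified algorithm for stochastic path problems. *ALT*, 2023.
- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- Y. Li, R. Wang, L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- A. Rosenberg, A. Cohen, Y. Mansour, H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
- A. Rosenberg, Y. Mansour. Stochastic shortest path with adversarially changing costs. *IJCAI*, 2021.
- J. Tarbouriech, E. Garcelon, M. Valko, M. Pirotta, A. Lazaric. No-regret exploration in goal-oriented reinforcement learning. *ICML*, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. *ALT*, 2021a.
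- J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021b.
- Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv preprint, 2024.
- Y. Xu, X. Wei, C. Chen. OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.
- Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.

# Appendix

## A Proof of Theorem 2

Write $\widetilde U^\pi_r$ for the analogue of $U^\pi_r$ under $\widetilde P$. Then $\sigma^\pi:=\widetilde U^\pi_\varepsilon$ is the probability that $\pi$ ends in $\dagger$. Since $\varepsilon>0$, every policy is absorbed in finite expected time under $\widetilde P$. We omit the arguments $(s,a)$ when they are clear.

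### A.1 High-Probability Event

Let $Z^\star=b+V^\star$. Let $\mathcal E_k$ be the event that, at the start of episode $k$, every pair satisfies
$$H^2(\widehat P,P)\le\widehat\Gamma\iota/n,\qquad \min_{p\in\mathcal B}pZ^\star\le PZ^\star\le\max_{p\in\mathcal B}pZ^\star .\tag{2}$$

**Lemma 7.** With probability at least $1-\delta/4$, all the events $\mathcal E_k$ hold.

*Proof.* Unvisited pairs satisfy (2), since $H^2\le2\le\iota$. Fix a pair and its first $n\ge1$ outcomes, which are i.i.d. Let $\delta_n=\delta/(24SAn(n+1))$ and $\iota_n=\ln(8Sn/\delta_n)$. Whenever the pair has $n$ samples, $\iota_n\le\iota$. We use $H^2\le\mathrm{KL}$ throughout.

An empirical law $q$ occurs with probability at most $e^{-n\mathrm{KL}(q\|P)}$, and at most $(4Sn)^j$ such laws have support size $j$. The first part of (2) thus fails with probability at most $\sum_{j\ge1}(4Sne^{-\iota_n})^j\le\delta_n$.

For the second part, let $Z\ge0$ be a fixed function that vanishes at some outcome $\omega_0$, and let $u=PZ$. We look for $p\in\mathcal B$ with $pZ\le u$. If $\widehat PZ\le u$, take $p=\widehat P$; this covers $u=0$ almost surely. For $u>0$, define
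$$F(\lambda)=\prod_{i\le n}(1-\lambda+\lambda Z_i/u),\qquad\lambda\in[0,1].$$
The polynomial $F$ is a non-negative combination of the terms $\binom nj\lambda^j(1-\lambda)^{n-j}$. Each term is at most $1$ and has integral $1/(n+1)$, so $\max F\le(n+1)\int_0^1F$. Since $\mathbb EF(\lambda)=1$, we get $\max F\le(n+1)/\delta_n\le e^{\iota_n}$ with probability at least $1-\delta_n$.

If $\widehat PZ>u$, a maximizer $\lambda$ of $F$ is positive. Put $f=1-\lambda+\lambda Z/u$ and $D=\widehat P[(Z/u-1)/f]$. Optimality gives $D\ge0$ and $(1-\lambda)D=0$. Hence
$$\widehat P[1/f]=1-\lambda D\le1,\qquad \widehat P[Z/f]=u .$$
Let $p=\widehat P/f$, with the missing mass placed on $\omega_0$. Then $pZ=u$ and $\mathrm{KL}(\widehat P\|p)\le\widehat P\ln f\le\iota_n/n$.

Apply this to $Z^\star$ and to $\max Z^\star-Z^\star$. A union bound over the three events, the at most $2SA$ pairs and all $n$ finishes the proof. ∎

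Through App. A.5, we fix an episode $k$ and assume $\mathcal E_k$. Let $\phi(y)=2y-y^2/2$. On $[0,1]$ this function is concave, with $1\le\phi'\le2$, $y\le\phi(y)\le2y$ and $\phi\le3/2$.

**Lemma 8.** For distributions $p,q$ and a function $Z$ with values in $[0,R]$,
$$|qZ-pZ|\le2\sqrt{\mathbb V(p,Z)H^2(p,q)}+R\,H^2(p,q).\tag{3}$$
If $\{p,q\}=\{P_{s,a},\widehat P_{s,a}\}$, in either order, and $Y$ has values in $[0,1]$, then
$$p\,\phi(Y)\le\phi(qY)+3\varepsilon(s,a).\tag{4}$$

*Proof.* For (3), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, sum against $Z-pZ$, and apply Cauchy–Schwarz. For (4), let $v=\mathbb V(p,Y)$. By (3),
$$p\,\phi(Y)=\phi(pY)-\tfrac v2\le\phi(qY)+4\sqrt{vH^2}+2H^2-\tfrac v2\le\phi(qY)+10H^2 .$$
By (2), $10H^2\le\kappa/n$. So the excess over $\phi(qY)$ is at most $\min\{\kappa/n,3/2\}\le3\varepsilon$. ∎

### A.2 From the Skewed Model to the True Model

**Lemma 9.** Let $\{p,q\}=\{P,\widehat P\}$, let $\pi$ be stationary, and let $r\ge0$. Suppose that $W\ge0$, $W(g)=0$, and
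$$W(s)=\sum_a\pi(a|s)\big[r+4\varepsilon+(1-\varepsilon)\,q_{s,a}W\big]\qquad\text{for all }s\in\mathcal S .$$
Run $\pi$ under $p$ from $s$, and let $\tau$ be the first time at which $W\ge1$. Then
$$\mathbb E\Big[\sum_{t<\tau}r(s_t,a_t)\Big]+\mathbb P(\tau<\infty)\le2W(s).$$

*Proof.* Let $Y=\min\{W,1\}$. If $W(x)<1$, then $Y(x)\ge\sum_a\pi(a|x)[r+3\varepsilon+q_{x,a}Y]$. By (4), concavity and $\phi'\ge1$,
$$\sum_a\pi(a|x)\,p_{x,a}\phi(Y)\le\phi(Y(x))-\sum_a\pi(a|x)\,r(x,a).$$
So $\phi(Y)$ plus the accumulated $r$ is a non-negative supermartingale up to time $\tau$. The claim follows from $\phi(1)\ge1$ and $\phi(Y(s))\le2W(s)$. ∎

**Lemma 10.** Suppose that $\pi$ plays $a_0$ outside a set $\mathcal M$, and that $\sigma^\pi\le1/16$ on $\mathcal M$. Then $\pi$ is proper. Moreover, for any $r\ge0$ and any positive $R\ge4\max_{\mathcal M}\widetilde U^\pi_r+2\|U^{\pi_0}_r\|_\infty$, at every state,
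$$U^\pi_r\le R\qquad\text{and}\qquad U^\pi_r\le2\widetilde U^\pi_r+8R\,\sigma^\pi .$$

*Proof.* We use Lemma 9 with $p=P$, the function $r/R$, and $W=\widetilde U^\pi_r/R+4\sigma^\pi$. Let $U_N$ be the true expected sum of $r$ over $N$ steps. We show $U_N\le R$ by induction on $N$, starting from $U_0=0$.

For $s\in\mathcal M$ we have $W(s)\le1/2$, so at least one step precedes $\tau$. The induction hypothesis bounds what is collected after $\tau$ by $R$. Hence
$$U_N(s)\le2RW(s)\le2\max_{\mathcal M}\widetilde U^\pi_r+R/2 .$$
From any other state, $\pi$ follows $\pi_0$ until it enters $\mathcal M$. This adds at most $\|U^{\pi_0}_r\|_\infty$, so $U_N\le R$ everywhere.

Thus $U_r^\pi\le R$. Applying Lemma 9 once more gives $U^\pi_r\le2RW$. Taking $r\equiv1$ shows that $\pi$ is proper. ∎

### A.3 The Cost of Forgetting

**Lemma 11.** Let $\beta$ be a history-dependent policy, run under $\widetilde P$ from $s_0$, with expected visit counts $w(s,a)$. Suppose that it visits each state of $\mathcal M$ with positive probability and plays $a_0$ outside $\mathcal M$. Let $\pi(a|s)\propto w(s,a)$ on $\mathcal M$, and let $\pi$ play $a_0$ elsewhere.

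1. From $s_0$, the policy $\pi$ has visit counts $w$.
2. Let $r\ge0$. Suppose that whenever $\beta$ is in $\mathcal M$, its expected remaining sum of $r$, given the history, is at most $L$. Then $\widetilde U^\pi_r\le SL$ on $\mathcal M$.

*Proof.* The vector $w(s)=\sum_aw(s,a)$ solves the flow equation $w=\mathbf 1_{s_0}+w\widetilde P_\pi$ on $\mathcal S$. The rows of $\widetilde P_\pi$ sum to less than one on $\mathcal S$, so the solution is unique. This proves the first claim.

For the second, let $U=\widetilde U^\pi_r$. List the successive visits to $\mathcal M$ as $x_1,x_2,\dots$, followed by the absorbing state, where $U=0$. Let $r_i$ be the sum of $r$ collected from visit $i$ until just before the next entry of the list. Both policies play $a_0$ between visits, so
$$d(x,a)=\mathbb E\big[r_i+U(x_{i+1})-U(x_i)\ \big|\ x_i=x,\ a\text{ is played at visit }i\big]$$
is the same function for both. The definition of $U$ gives $\sum_a\pi(a|x)d(x,a)=0$, and hence $\sum_aw(x,a)d(x,a)=0$. For every $X\subseteq\mathcal M$, it follows that
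$$\mathbb E^\beta\sum_{i:\,x_i\in X}\big(U(x_i)-U(x_{i+1})\big)=\mathbb E^\beta\sum_{i:\,x_i\in X}r_i .\tag{5}$$

Let $0=u_0<u_1<\dots<u_J$ be the elements of $\{0\}\cup U(\mathcal M)$, so that $J\le S$. Fix $j\ge1$ and take $X=\{x\in\mathcal M:U(x)\ge u_j\}$. Let $p>0$ be the probability that $\beta$ visits $X$.

On the left of (5), each maximal run of consecutive visits to $X$ telescopes to at least $u_j-u_{j-1}$. The left side is therefore at least $p(u_j-u_{j-1})$. Conditioning on the first visit to $X$ shows that the right side is at most $pL$. Thus $u_j-u_{j-1}\le L$ for every $j$, and $u_J\le SL$. ∎

The factor $S$ has the right order. A policy that walks to the end of a corridor and back needs $2S$ steps. Its stationary version is a simple random walk, which needs order $S^2$ steps from the far end.

### A.4 Analysis of the Relay

Start the relay in its first leg at any $s\in\mathcal K$, under $\widetilde P$. We use the following notation:

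- $q(x)$ is the expected number of first-leg plays of $\mu(x)$ at $x$;
- $\rho$ is the probability that the first leg does not end at $g$;
- $\sigma$ is the probability that the relay ends in $\dagger$.

**Lemma 12.** We have $\sigma\le2\theta$ and $\rho\le2\sigma/\theta$.

*Proof.* Let $N=\sum_xq(x)\nu(x)$. A first leg that misses $g$ ends in one of two ways.

It may hand over at a state $x\in\mathcal K$. The odds of this against playing $\mu(x)$ are $\nu(x):\theta$, so the total probability is $N/\theta$. In particular, $N\le\theta$. After such a handover, the relay reaches $\dagger$ with probability at most $\theta$.

Otherwise it moves to $(\mathcal S\setminus\mathcal K)\cup\{\dagger\}$. By the definition of $\nu$, the probability that it does so and ends in $\dagger$ is $N$. Since $h>\theta$ on that set, the move itself has probability at most $N/\theta$.

Hence $N\le\sigma\le2N\le2\theta$ and $\rho\le2N/\theta$. ∎

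**Lemma 13.** We have $\widetilde U^{\pi_0}_\Delta\le5B_0$ and
$$\sum_xq(x)\Delta(x,\mu(x))\le12B_\star\sqrt{\sigma/\widehat\Gamma}+51B_\star\rho .$$

*Proof.* For the first claim, let $Y=(V^{\pi_0}-V^\star)/B_0\in[0,1]$ and $Y(\dagger)=0$. For the action $a_0$, we have $PY=Y(x)-\Delta/B_0$. By (4),
$$\widetilde P\phi(Y)\le\widehat P\phi(Y)\le\phi(Y(x))-\Delta/B_0+3\varepsilon .$$
Summing along the skewed trajectory gives $\widetilde U_\Delta^{\pi_0}/B_0\le3/2+3$.

For the second claim, all quantities at $x$ refer to the action $\mu(x)$. Write $B=B_\star$, $\langle f\rangle=\sum_xq(x)f(x)$ and $\widehat c=\widehat Pb$. The number $\sigma_1=\langle\varepsilon\rangle$ is the probability that the first leg ends in $\dagger$, so $\sigma_1\le\min\{\sigma,\rho\}$.

*Telescoping.* Let $F:\mathcal S'\to[0,M]$ with $F(g)=0$, and set $F(\dagger)=0$. Then $\langle\widetilde PF-F\rangle$ is the expected value of $F$ at the end of the first leg, minus $F(s)$. It lies in $[-M,M(\rho-\sigma_1)]$. Since $0\le\widehat PF-\widetilde PF\le M\varepsilon$,
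$$-M\le\langle\widehat PF-F\rangle\le M\rho .\tag{6}$$

*Optimism.* The operator $\mathcal T$ is monotone, and (2) gives $\mathcal TV^\star\le V^\star$. The output of Step 2 therefore satisfies $0\le V\le\mathcal TV\le V^\star$. It also satisfies $\mathcal TV\le V+\varepsilon$, because $\varepsilon\ge1/(t+2)$. Let $Z=b+V$ and
$$e=\varepsilon+\max_{p\in\mathcal B}|(p-\widehat P)Z|+\max_{p\in\mathcal B}|(p-\widehat P)Z^\star|,\qquad E=\langle e\rangle .$$
Using $\mathcal TV=\min_{p\in\mathcal B}pZ$, the identity $V^\star+\Delta=PZ^\star$, and (2), we obtain
$$\Delta\le\widehat P(V^\star-V)-(V^\star-V)+e,\qquad \widehat c\le V-\widehat PV+e,$$
and $F-\widehat PF\le\widehat c+e$ for $F\in\{V,V^\star\}$. By (6),
$$\langle\Delta\rangle\le B\rho+E,\qquad\langle\widehat c\rangle\le B+E.\tag{7}$$

*Total variance.* For $F\in\{V,V^\star\}$,
$$\mathbb V(\widehat P,F)\le\widehat PF^2-F^2+2B(\widehat c+e),\qquad \mathbb V(\widehat P,b+F)\le2\widehat c+2\mathbb V(\widehat P,F).$$
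By (6), (7) and $B\ge1$, it follows that $\langle\mathbb V(\widehat P,b+F)\rangle\le10B(B+E)$.

*Solving for $E$.* If $n\ge\kappa$, then $\iota/n\le\varepsilon/(5\widehat\Gamma)$, and we use (3). If $n<\kappa$, then $\varepsilon>1/2$, and we use that $b+F\in[0,2B]$. In both cases,
$$\max_{p\in\mathcal B}|(p-\widehat P)(b+F)|\le2\sqrt{\mathbb V(\widehat P,b+F)\,\varepsilon/(5\widehat\Gamma)}+4B\varepsilon .$$
Cauchy–Schwarz now gives
$$E\le4\sqrt{2B(B+E)\sigma_1/\widehat\Gamma}+9B\sigma_1\le6B\sqrt{\sigma_1/\widehat\Gamma}+\tfrac E2+25B\sigma_1 .$$
Thus $E\le12B\sqrt{\sigma/\widehat\Gamma}+50B\rho$, and (7) completes the proof. ∎

### A.5 The Guarantee for One Episode

**Lemma 14.** On $\mathcal E_k$, the policy $\pi_k$ is proper, $\|V^{\pi_k}-V^\star\|_\infty\le274\,SB_0$, and
$$V^{\pi_k}(s_0)-V^\star(s_0)\le24B_\star\sqrt{z_k}+10^4\,SB_0\,\sigma_k .$$

*Proof.* If $s_0\notin\mathcal K$, then $\pi_k=\pi_0$ and $\sigma_k>1/(32S)$, so the claims hold. Assume $s_0\in\mathcal K$, and note that $\mathcal M\subseteq\mathcal K$.

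From a state of $\mathcal K$, in either leg, the relay reaches $\dagger$ with probability at most $2\theta$ (Lemma 12). Lemma 11 with $r=\varepsilon$ gives $\sigma^{\pi_k}\le2S\theta=1/16$ on $\mathcal M$.

From a state of $\mathcal K$, in either leg, the relay's expected remaining gap is at most $63B_\star+5B_0\le68B_0$ (Lemma 13). Lemma 11 with $r=\Delta$ gives $\widetilde U_\Delta^{\pi_k}\le68SB_0$ on $\mathcal M$. Lemma 10 therefore applies with $R=274SB_0$, which proves the first two claims.

From $s_0$, the relay and $\pi_k$ have the same visit counts. So $\sigma^{\pi_k}(s_0)=\sigma_k$, and Lemmas 12 and 13 give
$$\widetilde U_\Delta^{\pi_k}(s_0)\le12B_\star\sqrt{z_k}+56B_0\rho\le12B_\star\sqrt{z_k}+3584\,SB_0\sigma_k .$$
The second inequality of Lemma 10 finishes the proof. ∎

Since $\widehat\Gamma\le2\Gamma$, we have $\sigma_k\le2\Gamma z_k$, and Lemma 14 implies (1).

### A.6 Summing the Certificates

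Let $\iota_T=\ln(192S^2A(T+1)^3/\delta)$. A subscript $k$ denotes a quantity at the start of episode $k$, and $\mathbb E_k$ conditions on the history at that time.

**Lemma 15.** With probability at least $1-\delta/2$, all the events $\mathcal E_k$ hold and $\sum_{k\le K}z_k\le420\,SA\,\iota_T^2$.

*Proof.* Let $X_k=\min\{1,\sum_t\varepsilon_k(s_t,a_t)\}$, where the sum runs over episode $k$. We first show that $\sigma_k\le10\,\mathbb E_kX_k$ on $\mathcal E_k$.

Let $y(s)$ be the true expectation of $1-\prod_t(1-\varepsilon_k(s_t,a_t))$ under $\pi_k$ from $s$. Then $y(s_0)\le\mathbb E_kX_k$. The function $W=5y$ satisfies the hypothesis of Lemma 9 with $q=P$, $p=\widehat P$ and $r=\varepsilon_k$. The number $\sigma_k$ is the expectation of the same expression under $\widehat P$ from $s_0$, and
$$1-\prod_t(1-\varepsilon_k)\le\sum_{t<\tau}\varepsilon_k+\mathbb I[\tau<\infty].$$
Lemma 9 therefore gives $\sigma_k\le10\,y(s_0)$.

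Next, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for any $X\in[0,1]$. Apply this conditionally to $X_k/\widehat\Gamma_k$ and use Markov's inequality. With probability at least $1-\delta/4$,
$$\sum_{k\le K}\mathbb E_kX_k/\widehat\Gamma_k\le2\sum_{k\le K}X_k/\widehat\Gamma_k+2\ln(4/\delta).$$

Finally, let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$. Since $\varepsilon_k\le\kappa_k/n_k$,
$$\frac{X_k}{\widehat\Gamma_k}\le10\iota_T\sum_{s,a}\min\Big\{1,\frac{N_{k+1}-N_k}{\max\{1,N_k\}}\Big\}\le30\iota_T\sum_{s,a}\ln\frac{1+N_{k+1}}{1+N_k}.$$
The last step uses $\min\{1,2x\}\le3\ln(1+x)$ for $x\ge0$. The sum over $k$ is at most $20SA\iota_T^2$. Combining the three steps with Lemma 7 proves the claim. ∎

### A.7 Putting Everything Together

Lemma 14 gives properness and $\|V^{\pi_k}\|_\infty\le275SB_0$. By (1), Lemma 15 and Cauchy–Schwarz,
$$\overline R_K=O\big(B_\star\sqrt{SAK}\,\iota_T+B_0\Gamma S^2A\,\iota_T^2\big).$$

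It remains to bound $R_K$. Fix an episode on which $\mathcal E_k$ holds. Let $C$ be its total cost, let $G$ be its sum of gaps, and let $M=276SB_0$. At any step, the current cost plus the expected future cost is at most $M$, and the same holds for gaps. Expanding powers as ordered sums gives
$$\mathbb E_kG^2\le2M\,\mathbb E_kG,\qquad\mathbb E_kC^j\le j!\,M^{j-2}\,\mathbb E_kC^2\quad(j\ge2).$$
Using $V^{\pi_k}=V^\star+U^{\pi_k}_\Delta$, we also have
$$\mathbb E_kC^2\le2\,\mathbb E_k\sum_tc_t\big(1+V^{\pi_k}(s_{t+1})\big)\le4B_\star\mathbb E_kC+2\,\mathbb E_k[CG].$$
Since $2CG\le C^2/2+2G^2$ and $\mathbb E_kC\le B_\star+\mathbb E_kG$, this gives $\mathbb E_kC^2\le8B_\star^2+16M\,\mathbb E_kG$.

Take $\lambda=\min\{1/(2M),1/(B_\star\sqrt K)\}$. The moment bounds give
$$\mathbb E_ke^{\lambda C}\le\exp\big(\lambda\mathbb E_kC+2\lambda^2\mathbb E_kC^2\big).$$
Multiply over the episodes on which $\mathcal E_k$ holds and apply Markov's inequality. Outside a further event of probability $\delta/4$,
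$$R_K\le17\,\overline R_K+16B_\star\sqrt K+(2M+B_\star\sqrt K)\ln(4/\delta).$$
This proves Theorem 2. ∎

## B Proof of Theorem 6

The instance places a combination lock, as in Chen et al. (2023), behind a corridor. The lock limits what one visit can teach. The corridor makes each visit expensive for a memoryless policy.

**The instance.** There are corridor states $y_1,\dots,y_\ell$ and lock states $x_1,\dots,x_\ell$. Set $s_0=y_1$, $y_{\ell+1}=x_1$ and $y_0=x_{\ell+1}=g$. Let $\beta_1=B$, and $\beta_i=B/\ell$ for $i\ge2$.

- At $y_i$, action $1$ costs $\min\{1,\beta_i\}$. It moves to $y_{i-1}$ with probability $\min\{1,1/\beta_i\}$, and otherwise stays. Every other action costs $1/S$ and moves to $y_{i+1}$.
- At $x_i$, a secret action $a_i^*$ costs $1/S$ and moves to $x_{i+1}$. Every other action costs $1$ and moves to $y_\ell$.

The secrets are independent and uniform, and the fallback always plays action $1$. Moving forward costs at most $1$ in total, and all costs are at least $1/S$. Hence $B_\star=1$ and $T_\star\le S$. Also $\Gamma=2$ and $B_0\le2B+2\le3B$.

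**The cost of a visit.** Fix a stationary policy with $v=V^\pi(y_1)<\infty$. Let $p$ be the probability that it reaches $x_1$, and $o$ the probability that it ends the episode through the lock. We claim that
$$v\ge B(1-o)\qquad\text{and}\qquad v\ge B\ell\,(p-o).\tag{8}$$

Let $N_i$ and $F_i$ be the expected numbers of moves from $y_i$ to $y_{i-1}$ and to $y_{i+1}$. Then $v\ge\sum_i\beta_iN_i$. Counting net crossings gives $N_1=1-o$ and $F_i=N_{i+1}+o$ for $i<\ell$. The first inequality follows.

Let $u_i$ be the probability of reaching $x_1$ from $y_i$, so that $u_0=0$ and $u_1=p$. Let $d_i=u_i-u_{i-1}\ge0$. Because the policy is stationary, $F_id_{i+1}=N_id_i$. By induction,
$$N_id_i=p-o\,u_i\ge p-o .$$
Since $\sum_{i\le\ell}d_i\le1$, Cauchy–Schwarz gives $\sum_iN_i\ge\ell^2(p-o)$. This proves (8).

**The progress in one visit.** Let $j$ be the largest lock index visited before episode $k$, with $j=0$ if there is none. When $j+m\le\ell$, define
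$$\psi_k=\prod_{i=j+1}^{j+m}\pi_k(a_i^*\,|\,x_i).$$
These $m$ secrets are independent of the learner's history, so $\psi_k$ has conditional mean $A^{-m}$.

Call the episode a *leap* if it passes from $x_{j+m}$ to $x_{j+m+1}$. Every failed attempt at the lock costs at least $1$, so the expected number of attempts is at most $1+v_k$, where $v_k=V^{\pi_k}(y_1)$. Given the secrets, a leap thus has probability at most $\psi_k(1+v_k)$. The same bound holds for the probability $o_k$ of opening the lock.

**Putting everything together.** Let $J=\lfloor\ell/m\rfloor$. Pseudo-regret is non-decreasing in $K$, so we may assume $K\le\ell J$. Let $W=BK/8$. Call episode $k\le K$ *active* if all earlier episodes are active and the following conditions hold:

1. no earlier episode was a leap;
2. fewer than $J$ earlier episodes reached $x_1$;
3. $\psi_k\le8KA^{-m}$;
4. $v_1+\dots+v_k\le W$.

Conditions 1 and 2 imply $j+m\le\ell$, so $\psi_k$ is defined. Given the secrets, whether an episode is active is determined before it is run.

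We have $A^m\ge BS^6\ge32BK^3$. In an active episode, both $o_k$ and the probability of a leap are therefore at most
$$8KA^{-m}(1+W)\le\frac1{16K}.$$
By (8), active episodes have $v_k\ge B/2$. Condition 4 then implies that some episode $k\le K$ is inactive. Consider the first such episode, and the first condition it violates.

- Condition 1 is responsible with probability at most $K/(16K)=1/16$.
- By (8) and condition 4, the expected number of active episodes that reach $x_1$ is at most $W/(B\ell)+1/16\le J/8+1/16$. By Markov's inequality, condition 2 is responsible with probability at most $3/16$.
- By Markov's inequality and a union bound over episodes, condition 3 is responsible with probability at most $1/8$.

Condition 4 therefore fails with probability at least $5/8$. In that case $\overline R_K\ge W-K\ge BK/16$. This probability is an average over the secrets, so the same bound holds for some fixed choice of them. ∎
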